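\documentclass[12pt]{iopart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1}\ }
\newcommand{\stopproof}{\hfill$\square$\par\medskip}

\begin{document}
\title[Replica-symmetry breaking from a single function]{Discrete and
continuous replica-symmetry breaking near the de Almeida-Thouless line:
a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the asymptotic solution of the
Sherrington-Kirkpatrick model found by Jani\v{s}, Kl\'\i\v{c} and Ringel, and
correct a factor of two in one coefficient. In a nonzero field, just below
the de Almeida-Thouless line, the $K$-level solutions close to the
replica-symmetric one are asymptotically equidistant, have an instability
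proportional to $K^{-2}$, and converge to a marginally stable continuous
solution. The spacing and the instability follow from the Taylor cubic of one
function on one level, without computer algebra. We also prove that these
solutions exist and that the errors are uniform in $K$. At any positive
temperature and any field, we obtain the continuous stationarity equations
for limits of discrete solutions whose level spacing tends to zero.
\end{abstract}
\maketitle

\section{Introduction}

The replica-symmetric solution of the Sherrington-Kirkpatrick (SK) model
\cite{SK} loses its stability on the de Almeida-Thouless (AT) line \cite{AT}.
Parisi replaced it by a hierarchy of solutions with $K$ levels of
replica-symmetry breaking (RSB) \cite{Parisi}, and Guerra and Talagrand proved
that this hierarchy yields the exact free energy \cite{Guerra,Talagrand}.
Their theorem does not say how the levels are arranged, or how a continuous
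order parameter arises from them.

Jani\v{s}, Kl\'\i\v{c} and Ringel answered these questions near the AT line
\cite{JKR}, extending a calculation in zero field \cite{JK}. They found
equidistant order parameters and an instability decaying as $K^{-2}$, and
recovered for $K\to\infty$ the continuous equations of Ref.~\cite{Janis}. They
expanded the $2K+1$ coupled stationarity equations to fourth order by computer
algebra, and made a second such expansion for the continuous scheme. The
coefficient that decides the instability was plotted numerically.

Much more is now known about the exact minimiser of the Parisi functional. Its
support was shown to be an interval by Zhou near the zero-field critical point
\cite{Zhou}, and by Lopatto in general \cite{L2,L3}. Lopatto excludes gaps by
proving that a third derivative is positive. His Theorem~2.3 in Ref.~\cite{L3}
contains the sign needed here, but it is far more general and its proof takes
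over twenty pages. The main theorems of these papers do not describe the
stationary points with finite $K$.

Our purpose is to prove the result of Ref.~\cite{JKR} by an argument that can
be checked by hand. Stationarity says that a certain $C^1$ function $F$
vanishes at both ends of each level and has zero mean between them. A cubic
with these properties has the same slope at both ends, proportional to the
squared length of the level. Continuity of $F'$ therefore forces equal
lengths, and the common slope is the instability. The sign of the cubic term
comes from the convexity of an explicit function. The same $F$ describes the
continuous scheme, so no second expansion is needed.

The function $F$ and the formulas for its derivatives are not new. They belong
to the diffusion description of the Parisi solution \cite{SD,CR}, made
rigorous in Refs.~\cite{AC1,AC2,JT1,JT2,Chen}; for the third derivative see
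Refs.~\cite{L2,L3}. What we add is the matching of slopes, the convexity
argument, and the resulting existence and error statements. We use three
results without proof: basic regularity of the Parisi equation, uniqueness of
the replica-symmetric overlap and, only to show that the limit $K\to\infty$ is
unique, strict convexity of the Parisi functional.

\section{Discrete replica-symmetry breaking}

\subsection{Free energy and order parameters}

The order parameters with $K$ levels are $q>0$, increments $\Delta\chi_l>0$
with sum $\chi<1-q$, and geometric parameters $1>m_1>\dots>m_K>0$. Our $\chi$
is $\chi_1$ of Ref.~\cite{JKR}. We introduce the nodes
$s_l=q+\sum_{i>l}\Delta\chi_i$, so that $q=s_K<\dots<s_0=q+\chi$. With
independent standard Gaussian variables $\eta,\lambda_1,\dots,\lambda_K$ we put
\[
 x_l=\beta\Big(h+\eta\sqrt q+\sum_{i>l}\lambda_i\sqrt{\Delta\chi_i}\Big),
\]
and define $Z_0=\cosh x_0$ and
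$Z_l=\av{Z_{l-1}^{m_l}}_{\lambda_l}^{1/m_l}$. The free energy is
\begin{equation}\label{eq:fK}\fl
 f^K=-\frac{\ln2}{\beta}-\frac\beta4(1-s_0)^2
 +\frac\beta4\sum_{l=1}^Km_l(s_{l-1}^2-s_l^2)-\frac1\beta\av{\ln Z_K}_\eta .
\end{equation}
A \emph{$K$-level solution} is a stationary point of $f^K$. Let $t=\tanh x_0$,
$\rho_l=(Z_{l-1}/Z_l)^{m_l}$ and
$\av{Y}_l=\langle\rho_l\cdots\langle\rho_1Y\rangle_{\lambda_1}\cdots
\rangle_{\lambda_l}$, with $\av{Y}_0=Y$. As in Ref.~\cite{JKR}, a solution is
called stable if the numbers
\begin{equation}\label{eq:Lambda}\fl
 \Lambda_K(l)=1-\beta^2\av{\av{\Big\langle1-t^2+\sum_{i=1}^lm_i
 \left(\av t_{i-1}^2-\av t_i^2\right)\Big\rangle_l^2}_K}_\eta ,
 \qquad 0\le l\le K,
\end{equation}
are non-negative, and marginally stable if they vanish.

\subsection{Stationarity and stability from a single function}

Let $m(s)$ be the distribution function of a probability measure on $[0,1]$.
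We consider the Parisi equation and its diffusion, driven by a Brownian
motion $W$,
\begin{eqnarray}
 \partial_s\Phi+\frac{\beta^2}2\left(u_2+m\,u_1^2\right)=0,\qquad
 \Phi(1,x)=\ln\cosh x,\label{eq:PDE}\\
 dX_s=\beta^2m(s)u_1(s,X_s)\,ds+\beta\,dW_s,\qquad X_0=\beta h,
\end{eqnarray}
where $u_j=\partial_x^j\Phi$. Equation \eref{eq:PDE} has a unique weak
solution. The $u_j$, $j\ge1$, are bounded and continuous and obey the
differentiated equations, $|u_1|\le1$, $0<u_2\le1$, and It\^o's formula applies
to $\Phi$ and the $u_j$ \cite[Theorem 4, Lemma 16, Proposition 22]{JT1}. We
define
\begin{eqnarray}
 \cP(m)=\ln2+\Phi(0,\beta h)-\frac{\beta^2}2\int_0^1s\,m(s)\,ds,\\
 F(s)=\E\,u_1(s,X_s)^2-s .
\end{eqnarray}
By a \emph{moment} we mean the expectation of a fixed polynomial in
$u_1,u_2,\dots$ evaluated at $(s,X_s)$. The following facts are standard; see,
for instance, Lemmas 2.1 and 3.1 of Ref.~\cite{L3}.

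\begin{lemma}\label{lem:reg}
Uniformly in $m$, $h$ and bounded $\beta$, each $u_j$, $j\ge1$, and each moment
is bounded, Lipschitz in $s$ and Lipschitz in $m\in L^1$. On intervals where
$m$ is constant, the $s$-derivatives of a moment of any fixed order are
uniformly bounded. Moreover,
\begin{equation}\label{eq:var}
 \cP(\tilde m)-\cP(m)=\frac{\beta^2}2\int_0^1(\tilde m-m)F\,ds
 +O(\|\tilde m-m\|_1^2).
\end{equation}
With $A=\E u_3^2$, $B=\E u_2^3$ and $R=A/(2B)$, we have $F\in C^1$ and, almost
everywhere,
\begin{eqnarray}
 F'=\beta^2\E u_2^2-1,\qquad F''=\beta^4(A-2mB)=2\beta^4B(R-m),\label{eq:F2}\\
 A'=\beta^2\E(u_4^2-6m\,u_2u_3^2),\qquad
 B'=3\beta^2\E(u_2u_3^2-m\,u_2^4).\label{eq:AB}
\end{eqnarray}
\end{lemma}

\step{Proof.} Let $L_s=\beta^2(\frac12\partial_x^2+mu_1\partial_x)$ be the
generator of $X$ and $D=\partial_s+L_s$. Differentiation of \eref{eq:PDE} gives
\begin{equation}\label{eq:Du}
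 Du_j=-\frac{\beta^2m}2\sum_{i=1}^{j-1}{j\choose i}u_{i+1}u_{j-i+1}.
\end{equation}
Thus $Du_1=0$, $Du_2=-\beta^2mu_2^2$ and $Du_3=-3\beta^2mu_2u_3$. For $j\ge3$
the right-hand side is $-j\beta^2mu_2u_j$ plus terms with lower indices.
It\^o's formula and Gronwall's inequality then bound $u_j$ inductively, and
\eref{eq:Du} bounds $\partial_su_j$.

For $w=\tilde\Phi-\Phi$ and $w_j=\partial_x^jw$, subtraction gives
$|Dw_j|\le C(|\tilde m-m|+\sum_{i=1}^j|w_i|)$. By Gronwall's inequality
$w_j=O(\|\tilde m-m\|_1)$, and the same holds for $\tilde X-X$ when both are
driven by $W$. Integrating
$Dw=-\frac12\beta^2[(\tilde m-m)\tilde u_1^2+mw_1^2]$ along $X$ yields
\eref{eq:var}.

Finally, It\^o's formula and \eref{eq:Du} express the derivative of a moment as
$M_0+mM_1$, with moments $M_0,M_1$. This gives the remaining bounds, and
\eref{eq:F2} and \eref{eq:AB} are instances of it. \stopproof

We encode $K$-level parameters by setting $m(s)=0$ for $s<q$, $m(s)=m_l$ on
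$[s_l,s_{l-1})$, and $m(s)=1$ for $s\ge q+\chi$. On the $l$th level
$\exp(m_l\Phi)$ solves the backward heat equation. Hence
$\Phi(s_l,x_l)=\ln Z_l+\beta^2(1-s_0)/2$, and substitution in \eref{eq:fK}
gives $\cP(m)=-\beta f^K$. Varying the nodes and the heights in \eref{eq:var},
we see that stationarity is equivalent to
\begin{equation}\label{eq:stat}\fl\qquad
 F(s_l)=0\quad(0\le l\le K),\qquad
 \int_{s_l}^{s_{l-1}}F\,ds=0\quad(1\le l\le K).
\end{equation}

On the $l$th level $X$ is the Doob transform of $\beta W$ by $\exp(m_l\Phi)$,
so its increment is Gaussian with weight $\rho_l$. As $Du_1=0$, we have
$u_1(s_l,x_l)=\av t_l$. As $Du_2=-mD(u_1^2)$, the inner average
$\langle\cdots\rangle_l$ in \eref{eq:Lambda} equals $u_2(s_l,x_l)$. Therefore
\begin{equation}\label{eq:stab}
 \Lambda_K(l)=-F'(s_l).
\end{equation}

\subsection{Asymptotic solution near the instability line}

For $h>0$ the equation $q_0=\av{t_0^2}$, with
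$t_0=\tanh[\beta(h+\eta\sqrt{q_0})]$, has a unique solution
\cite[Proposition 1.3.8]{Book}. It lies in $(0,1)$ and, being unique, depends
continuously on $(\beta,h)$. Brackets without a subscript now denote averages
over $\eta$. The distance from the AT line is measured by
\[
 \alpha=\beta^2\av{(1-t_0^2)^2}-1,
\]
and the replica-symmetric solution has $\Lambda_0=-\alpha$. We need three
coefficients,
\begin{eqnarray}
 \fl\qquad m_*=\frac{2\av{t_0^2(1-t_0^2)^2}}{\av{(1-t_0^2)^3}},\qquad
 b=2\beta^4\av{(1-t_0^2)^3},\qquad
 r=\frac{\beta^2\av{(1-t_0^2)^2Q(t_0^2)}}{\av{(1-t_0^2)^3}},\label{eq:coef}
\end{eqnarray}
where $Q(v)=2(1-3v)^2-24m_*v(1-v)+3m_*^2(1-v)^2$.

We fix a compact set $\mathcal C\subset(0,\infty)^2$ of parameters $(\beta,h)$.
Constants in $O(\cdot)$ depend only on $\mathcal C$, and in particular not on
$K$ or $l$. We write $I_\varepsilon=[q_0-\varepsilon,q_0+\varepsilon]$.

\begin{theorem}\label{th:discrete}
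There are $\varepsilon_0,\alpha_0>0$ such that the following holds for
$(\beta,h)\in\mathcal C$ with $0<\alpha\le\alpha_0$. Call a solution
\emph{perturbative} if $[q,q+\chi]\subset I_{\varepsilon_0}$. For each $K\ge1$
there is a perturbative $K$-level solution that is a local maximum of $f^K$.
Every perturbative $K$-level solution satisfies, with $\Delta m=r\chi/2>0$,
\begin{eqnarray}
 \fl\qquad\chi=\frac{\alpha}{b\,m_*(1-m_*)}+O(\alpha^2),\qquad
 q=q_0-(1-m_*)\chi+O(\alpha^2),\label{eq:T1}\\
 \fl\qquad\Delta\chi_l=\frac\chi K\,[1+O(\alpha)],\qquad
 m_{l}-m_{l+1}=\frac{2\Delta m}K\,[1+O(\alpha)],\label{eq:T2}\\
 \fl\qquad m_l=m_1^1+\frac{K+1-2l}K\,\Delta m+O(\alpha^2),\qquad
 m_1^1=m_*+O(\alpha),\label{eq:T3}\\
 \fl\qquad\Lambda_K(l)=-\frac{2\beta^2}{3K^2}\,
 \frac{\chi\,\Delta m}{m_*+2}\,[1+O(\alpha)]<0,\label{eq:T4}
\end{eqnarray}
for all indices for which the left-hand sides are defined. Here $m_1^1$ is the
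geometric parameter of any perturbative one-level solution.
\end{theorem}

The definitions give $b(m_*+2)=4\beta^2(1+\alpha)$, and hence
\[
 b(1-m_*)=2\beta^2\left[1+\alpha-3\beta^2\av{t_0^2(1-t_0^2)^2}\right].
\]
These are therefore the formulas of Ref.~\cite{JKR}, with one correction. There
$\Delta m$ is defined as $m_1-m_2$ for $K=2$, in agreement with \eref{eq:T2},
but the explicit expression printed for it is $r\chi$ instead of $r\chi/2$. As
a check, $r$ will turn out to be the slope of $m(s)$, and at $\beta=1$, $t_0=0$
it takes Parisi's value $2$.

We first settle the signs. The bound $\kappa<1$ and the monotonicity of
$\omega$ in the next proof appear in Ref.~\cite[Propositions 5.3 and 5.5]{L1}.
The additional observation is that $\omega$ is convex in $\cosh x$.

\begin{lemma}\label{lem:sign}
If $h>0$ and $\alpha\ge0$, then $0<m_*\le2/3$ and
$r\ge\beta^2(1-m_*)(2+3m_*^2)/10$.
\end{lemma}

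\step{Proof.} Put $\sigma^2=\beta^2q_0$, $\kappa=\beta h/\sigma^2$,
$x=|\beta h+\sigma\eta|$ and, in this proof, $t=\tanh x$ and $y=\cosh x$. The
density of $x$ is proportional to $y\,\omega$, where
\[
 \omega=\rme^{-x^2/2\sigma^2}\,\frac{\cosh\kappa x}{\cosh x}.
\]
If $\kappa\ge1$, then $-\partial_x\omega\le x\omega/\sigma^2$. Integration by
parts against $t$, together with $x\le\sinh x$, gives
\[
 \sigma^2\av{y^{-4}}<\sigma^2\av{y^{-3}}\le\av{xt/y}\le\av{t^2}=q_0 .
\]
This says $\alpha<0$. Hence $\kappa<1$.

The derivatives of the two factors of $\omega$ with respect to $y$ are, with
their signs reversed,
\[
 \frac{x\,\rme^{-x^2/2\sigma^2}}{\sigma^2\sinh x}\qquad\mbox{and}\qquad
 \frac{\cosh\kappa x}{\cosh^2x}
 \left(1-\kappa\,\frac{\tanh\kappa x}{\tanh x}\right).
\]
Both are positive and decreasing, since $\tanh\kappa x/\tanh x\le1$ has
logarithmic derivative $2\kappa/\sinh2\kappa x-2/\sinh2x>0$. Thus both factors,
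and with them $\omega$, are positive, decreasing and convex in $y$.

Up to a positive constant, $\av{t\varphi}=\int_1^\infty\varphi\,\omega\,dy$. We
use $dt/dy=1/(ty^3)$ and integrate by parts once and twice, respectively. The
boundary terms vanish, and we obtain
\begin{eqnarray}
 \av{(1-t^2)^2(1-4t^2)}=\av{t\,\partial_y(t/y^3)}\ge0,\label{eq:i1}\\
 3\av{(1-t^2)^2(1-9t^2+10t^4)}=\av{t\,\partial_y^2(t^3/y^2)}\ge0.\label{eq:i2}
\end{eqnarray}
Let a bar denote the normalised average with weight $(1-t^2)^2$, and let
$v=t^2$. By definition $\bar v=m_*/(m_*+2)>0$, so \eref{eq:i1} gives
$m_*\le2/3$. Inequality \eref{eq:i2} gives
$\overline{v^2}\ge(9\bar v-1)/10$, whence
\begin{eqnarray*}
 \overline Q&=&2+3m_*^2-(12+24m_*+6m_*^2)\bar v
 +(18+24m_*+3m_*^2)\overline{v^2}\\
 &\ge&\frac{(1-m_*)(2+3m_*^2)}{5(m_*+2)} .
\end{eqnarray*}
It remains to note that $r=\beta^2(m_*+2)\overline Q/2$. \stopproof

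By compactness $q_0$, $1-q_0$, $m_*$, $1-m_*$, $b$ and $r$ are bounded away from
zero on $\mathcal C\cap\{\alpha\ge0\}$.

Suppose now that the measure $dm$ is supported in $I_\varepsilon$, with
$\varepsilon$ small. We compare $m$ with the replica-symmetric function
$m^0={\bf1}_{[q_0,1]}$ and mark quantities belonging to $m^0$ by a superscript
$0$. At $(q_0,X^0_{q_0})$ the functions $u^0_1,\dots,u^0_4$ equal $t_0$,
$1-t_0^2$, $-2t_0(1-t_0^2)$ and $-2(1-t_0^2)(1-3t_0^2)$. By
Lemma~\ref{lem:reg}, any moment on $I_\varepsilon$ can be computed from these
values with error $O(\varepsilon)$. Thus on $I_\varepsilon$
\begin{equation}\label{eq:R}
 R=m_*+O(\varepsilon),\qquad F''=b(m_*-m)+O(\varepsilon).
\end{equation}
Wherever $m=m_*+O(\varepsilon)$, equation \eref{eq:AB} gives in the same way
\begin{equation}\label{eq:slope}\fl\qquad
 \beta^4(A'-2mB')=br+O(\varepsilon),\qquad
 R'=\frac{A'-2RB'}{2B}=r+O(\varepsilon).
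\end{equation}
The next lemma supplies the constants of integration for \eref{eq:R}.

\begin{lemma}\label{lem:window}
Let $\alpha\ge0$, let $dm$ be supported in $I_\varepsilon$, and put
$d=\int_0^1(m-m^0)\,ds$. Then on $I_\varepsilon$
\begin{equation}\label{eq:F0}
 F(s)=2\beta^2\av{t_0^2(1-t_0^2)}d+O(\alpha\varepsilon+\varepsilon^2).
\end{equation}
If $F$ has a zero in $I_\varepsilon$, then
$d=O(\alpha\varepsilon+\varepsilon^2)$ and on $I_\varepsilon$
\begin{equation}\label{eq:F1}
 F'(s)=\alpha+b\Big[m_*(s-q_0)-\int_0^sm\Big]
 +O(\alpha\varepsilon+\varepsilon^2).
\end{equation}
\end{lemma}

\step{Proof.} The difference $w=\Phi-\Phi^0$ vanishes at $s=q_0+\varepsilon$
and obeys
\[
 -\partial_sw=\frac{\beta^2}2
 \left[w_2+m(u_1+u_1^0)w_1+(m-m^0)(u_1^0)^2\right].
\]
By Lemma~\ref{lem:reg} the bracket equals $(m-m^0)\tanh^2x+O(\varepsilon)$ on
$I_\varepsilon$, and this remains true after differentiation in $x$. At
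$a=q_0-\varepsilon$ we thus have
$w_j=\frac12\beta^2d\,\partial_x^j\tanh^2x+O(\varepsilon^2)$ for $j=1,2$. Since
$X_a=X_a^0$ and $|d|\le\varepsilon$,
\begin{eqnarray*}
 F(a)-F^0(a)=2\beta^2\av{t_0^2(1-t_0^2)}d+O(\varepsilon^2),\\
 F'(a)-(F^0)'(a)=O(|d|+\varepsilon^2).
\end{eqnarray*}
Now $F^0(q_0)=0$ and $(F^0)'(q_0)=\alpha$. We integrate \eref{eq:R} for $F^0$
from $q_0$ to $a$, and then for $F$ from $a$ to $s$. This gives \eref{eq:F0},
and \eref{eq:F1} with error $O(|d|+\varepsilon^2)$. At a zero of $F$,
equation \eref{eq:F0} bounds $d$. \stopproof

\step{Proof of Theorem~\ref{th:discrete}.} Take a perturbative solution, and let
$\varepsilon\le\varepsilon_0$ be the least number with
$[q,q+\chi]\subset I_\varepsilon$.

\step{Step 1: spacing and instability.} By \eref{eq:stat}, $F$ has at least
three zeros on $[s_l,s_{l-1}]$. Hence $F''$ vanishes inside this interval, and
$m_l=m_*+O(\varepsilon)$ by \eref{eq:R}. Let $\delta=\Delta\chi_l$, let
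$\bar s_l$ be the midpoint of the interval, and put $a_j=F^{(j)}(\bar s_l)$.
By \eref{eq:F2} and \eref{eq:slope}, $a_3=br+O(\varepsilon)$, which is bounded
below by a positive constant if $\varepsilon_0$ is small. The fourth derivative
of $F$ is bounded on the interval, so the three conditions \eref{eq:stat} give
\[\fl\qquad
 a_0+\frac{a_2\delta^2}8=O(\delta^4),\qquad
 a_0+\frac{a_2\delta^2}{24}=O(\delta^4),\qquad
 a_1+\frac{a_3\delta^2}{24}=O(\delta^3).
\]
The first two imply $a_2=O(\delta^2)$, that is,
\begin{equation}\label{eq:mid}
 m_l=R(\bar s_l)+O(\Delta\chi_l^2).
\end{equation}
The slopes at the two ends are then
\begin{equation}\label{eq:ends}\fl\qquad
 F'(\bar s_l\pm\delta/2)=a_1\pm\frac{a_2\delta}2+\frac{a_3\delta^2}8
 +O(\delta^3)=\frac{a_3\delta^2}{12}\,[1+O(\delta)].
\end{equation}
They are positive, and $\ln F'(s_{l-1})-\ln F'(s_l)=O(\Delta\chi_l)$. These
errors add up to $O(\chi)$ whatever the value of $K$. All the $F'(s_l)$
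therefore agree within a factor $1+O(\varepsilon)$, and by \eref{eq:ends} so do
all the $\Delta\chi_l$. Consequently
\begin{equation}\label{eq:equal}\fl\qquad
 \Delta\chi_l=\frac\chi K\,[1+O(\varepsilon)],\qquad
 -\Lambda_K(l)=F'(s_l)=\frac{br\chi^2}{12K^2}\,[1+O(\varepsilon)].
\end{equation}

\step{Step 2: the end points.} We have just seen that $F'=O(\varepsilon^2)$ at
$s=q$ and at $s=q+\chi$. At these points $\int_0^sm$ equals $0$ and
$q+\chi-q_0+d$, respectively. Equation \eref{eq:F1} becomes
\[\fl\qquad
 q_0-q=\frac\alpha{bm_*}+O(\alpha\varepsilon+\varepsilon^2),\qquad
 q+\chi-q_0=\frac\alpha{b(1-m_*)}+O(\alpha\varepsilon+\varepsilon^2).
\]
One of the left-hand sides has modulus $\varepsilon$. Hence
$\varepsilon=O(\alpha)$ if $\varepsilon_0$ is small, and \eref{eq:T1} follows.
Equation \eref{eq:equal} and $b(m_*+2)=4\beta^2(1+\alpha)$ now give \eref{eq:T4}
and the first part of \eref{eq:T2}.

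\step{Step 3: the geometric parameters.} On $[q,q+\chi]$ we have
$R'=r+O(\alpha)$ by \eref{eq:slope}. With \eref{eq:mid} this gives the second
part of \eref{eq:T2}. It also gives
\begin{equation}\label{eq:line}\fl\qquad
 R(s)=\bar m+r(s-q-\chi/2)+O(\alpha^2),\qquad \bar m=R(q+\chi/2).
\end{equation}
Any two perturbative solutions, with any numbers of levels, are $O(\alpha^2)$
apart in $L^1$. Indeed, their end points differ by $O(\alpha^2)$, and between
them the heights differ by $O(\alpha)$ over a length $O(\alpha)$. By
Lemma~\ref{lem:reg} their values of $\bar m$ differ by $O(\alpha^2)$. Equation
\eref{eq:mid} for $K=1$ then shows that $\bar m=m_1^1+O(\alpha^2)$. Since
$\bar s_l-q-\chi/2=\chi(K+1-2l)/(2K)+O(\alpha^2)$, equations \eref{eq:mid} and
\eref{eq:line} give \eref{eq:T3}.

\step{Step 4: existence.} Put $c=b\min(m_*,1-m_*)$ and now take
$\varepsilon=10\alpha/c$, which is less than $\varepsilon_0$ for small
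$\alpha_0$. We minimise the continuous functional $\cP$ over the compact set of
probability measures on $I_\varepsilon$ with at most $K+1$ atoms. Let $q$ and
$q+\chi$ be the extreme atoms of a minimiser. By \eref{eq:var}, moving an atom
to the right lowers $\cP$ if $F>0$ there, and moving it to the left does so if
$F<0$.

A single atom at $q_0\mp\varepsilon$ has $d=\pm\varepsilon$, and is excluded by
\eref{eq:F0}. The lowest atom can thus be moved to the right and the highest to
the left, so $F(q)\le0\le F(q+\chi)$. In particular \eref{eq:F1} applies. Since
$\int_0^sm\ge\max(0,s-q_0+d)$, it yields
\[
 F'(s)\le2\alpha-c|s-q_0|\qquad\mbox{on }I_\varepsilon .
\]
If $[q,q+\chi]$ reached an end of $I_\varepsilon$, the mean of $|s-q_0|$ over it
would be at least $\varepsilon/4$. The mean of $F'$ would be negative, contrary
to $F(q)\le F(q+\chi)$. All atoms are therefore interior, and the minimiser is a
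solution with some number $k\le K$ of levels.

It has $F(q)=0$ and $F'(q)>0$. For $k\ge1$ this is Step 1, and for $k=0$ we
have $q=q_0$ and $F'(q)=\alpha$. Fix a small $\tau>0$ with
$\int_{q-\tau}^qF<0$. By \eref{eq:var}, transferring a sufficiently small mass
from $q$ to $q-\tau$ lowers $\cP$, in the spirit of Toninelli's argument
\cite{Toninelli}. This adds one atom and would be allowed if $k<K$. Hence
$k=K$, and the minimiser is a local maximum of $f^K=-\cP/\beta$. \stopproof

\section{Continuous replica-symmetry breaking}

\subsection{Limit of infinitely many levels}

A \emph{continuous solution} consists of an interval $[q,q+\chi]$ with $\chi>0$
and a distribution function $m$, equal to $0$ below $q$ and to $1$ from
$q+\chi$ on, such that $F=0$ on $[q,q+\chi]$. By \eref{eq:var}, $\cP$ is then
stationary under variations of $m$ on this interval and of its end points. The
passage to such solutions needs no proximity to the AT line.

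\begin{theorem}\label{th:limit}
Fix $\beta>0$, $h\ge0$ and a sequence of $K$-level solutions with
$\delta_K=\max_l\Delta\chi_l\to0$. Then $\Lambda_K(l)=O(\delta_K)$ uniformly in
$l$. Along a subsequence $q$ and $\chi$ converge and $m$ converges in $L^1$.
Along any such subsequence the free energy, $\Phi$ and all moments converge to
those defined by \eref{eq:PDE} for the limiting $m$, and in the limit
\begin{equation}\label{eq:cont}
 F(s)=F'(s)=0\qquad\mbox{for }q\le s\le q+\chi .
\end{equation}
\end{theorem}

\step{Proof.} By \eref{eq:stat} and Rolle's theorem, $F'$ has a zero on each
level. It is uniformly Lipschitz, so $F'=O(\delta_K)$ and $F=O(\delta_K^2)$ on
$[q,q+\chi]$. Helly's theorem provides the subsequence. Lemma~\ref{lem:reg} and
the equation for $Dw$ in its proof give the convergence of $\cP$ and the uniform
convergence of $\Phi$ and of the moments. In particular $F$ and $F'$ converge
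uniformly. \stopproof

\subsection{Stationarity equations and marginal stability}

To recover the form used in Refs.~\cite{JKR,Janis}, let
$U(s,s')g(x)=\E[g(X_{s'})\,|\,X_s=x]$. This is the solution operator of
$(\partial_s+L_s)g=0$, written there as an ordered exponential of $L_s$. Since
$Du_1=0$, we have $u_1(s,\cdot)=U(s,q+\chi)\tanh$. Since $X_q$ is distributed as
$x_\eta=\beta(h+\eta\sqrt q)$, equation \eref{eq:cont} reads
\begin{eqnarray}
 s=\av{\left[U(q,s)\,u_1(s,\cdot)^2\right](x_\eta)},\label{eq:c1}\\
 1=\beta^2\av{\left[U(q,s)\,u_2(s,\cdot)^2\right](x_\eta)}.\label{eq:c2}
\end{eqnarray}
The running variable of Ref.~\cite{JKR} is $q+\chi-s$. Equation \eref{eq:c1} is
the equation for the function $m$, and its value at $s=q$ is the equation for
$q$. Equation \eref{eq:c2} is the limit of the equations for the increments
$\Delta\chi_l$. It is the derivative of \eref{eq:c1}, and so carries no further
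information when $\chi>0$.

By \eref{eq:stab}, $\Lambda_K(l)$ converges to $\Lambda(s)=-F'(s)$ when
$s_l\to s$. The inner average in \eref{eq:Lambda}, which enters $\Lambda$
through its square, becomes
\[\fl\qquad
 u_2(s,\cdot)=U(s,q+\chi)(1-\tanh^2)
 +\beta^2\int_s^{q+\chi}m(z)\,U(s,z)\,u_2(z,\cdot)^2\,dz
\]
by \eref{eq:Du}. Every continuous solution has $\Lambda=0$ on $[q,q+\chi]$ and is
thus marginally stable.

\subsection{Asymptotic solution near the instability line}

\begin{theorem}\label{th:cont}
Under the assumptions of Theorem~\ref{th:discrete}, with $\varepsilon_0$ and
$\alpha_0$ small enough, there is exactly one perturbative continuous solution.
It is marginally stable, and it maximises the free energy $-\cP/\beta$ among
measures on $I_{\varepsilon_0}$. Every sequence of perturbative $K$-level
solutions converges to it as $K\to\infty$. Its parameters $q$ and $\chi$ obey
\eref{eq:T1}, and with $\Delta m=r\chi/2$
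\begin{equation}\label{eq:mc}\fl\qquad
 m(s)=m_1^1+\frac{2\Delta m}\chi\left(s-q-\frac\chi2\right)+O(\alpha^2),
 \qquad q\le s<q+\chi .
\end{equation}
\end{theorem}

\step{Proof.} Theorems~\ref{th:discrete} and~\ref{th:limit} give a perturbative
continuous solution, since \eref{eq:T1} keeps $\chi$ away from zero as
$K\to\infty$. Any such solution has $F'=0$ on $[q,q+\chi]$, and so
$m=R=m_*+O(\varepsilon)$ on $[q,q+\chi)$ by \eref{eq:F2} and \eref{eq:R}.
Step~2, equation \eref{eq:line} and the comparison of the values $\bar m$ in
Step~3 now apply unchanged. They give \eref{eq:T1} and \eref{eq:mc}.

By \eref{eq:R}, within $I_{\varepsilon_0}$ the function $F$ is convex to the left
of $q$ and concave to the right of $q+\chi$. It is therefore non-negative where
$m=0$ and non-positive where $m=1$. Thus $\int(\tilde m-m)F\,ds\ge0$ for every
$d\tilde m$ supported in $I_{\varepsilon_0}$. The functional $\cP$ is strictly
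convex \cite{AC2}, \cite[Theorem 20]{JT1}, so by \eref{eq:var} $m$ is its only
minimiser among these measures. All subsequential limits in
Theorem~\ref{th:limit} hence coincide. \stopproof

\section{Conclusions}

We have derived both RSB schemes from the function $F$. A discrete solution
makes $F$ vanish at the nodes and on average over each level. Near the AT line
the third derivative of $F$ on each level is positive. This forces
asymptotically equal spacing and a positive slope of order $\alpha^2/K^2$ at
every node, so all perturbative solutions with finite $K$ are unstable. In the
limit $K\to\infty$ the function $F$ vanishes on a whole interval, which is both
the continuous stationarity equation and the statement of marginal stability.
To leading order $q-q_0$, $\chi$ and $m_*$ are fixed by the one-level solution,
and the remaining parameter $\Delta m$ by the two-level solution.

The asymptotic statements concern solutions close to the replica-symmetric one.
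They are uniform in $K$ and on compact parts of the AT line. We claim no
uniformity at its two ends, $h\to0$ and $T\to0$, and no uniqueness at finite
$K$ beyond the stated asymptotics.

\section*{References}
\begin{thebibliography}{99}
\bibitem{SK} Sherrington D and Kirkpatrick S 1975 \textit{Phys. Rev. Lett.}
\textbf{35} 1792
\bibitem{AT} de Almeida J R L and Thouless D J 1978 \textit{J. Phys. A}
\textbf{11} 983
\bibitem{Parisi} Parisi G 1980 \textit{J. Phys. A} \textbf{13} L115
\bibitem{Guerra} Guerra F 2003 \textit{Commun. Math. Phys.} \textbf{233} 1
\bibitem{Talagrand} Talagrand M 2006 \textit{Ann. Math.} \textbf{163} 221
\bibitem{JKR} Jani\v{s} V, Kl\'\i\v{c} A and Ringel M 2007 Replica-symmetry
breaking: discrete and continuous schemes in the Sherrington-Kirkpatrick model,
arXiv:0711.3384
\bibitem{JK} Jani\v{s} V and Kl\'\i\v{c} A 2006 \textit{Phys. Rev. B}
\textbf{74} 054410, arXiv:cond-mat/0512450
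\bibitem{Janis} Jani\v{s} V 2007 The Parisi formula completed, arXiv:0711.1648
\bibitem{Zhou} Zhou Y 2025 Existence of full replica symmetry breaking for the
Sherrington-Kirkpatrick model at low temperature, preprint
\bibitem{L2} Lopatto P 2026 Full replica symmetry breaking in the
Sherrington-Kirkpatrick model, arXiv:2607.11756
\bibitem{L3} Lopatto P 2026 Parisi measure of the Sherrington-Kirkpatrick model
with external field, arXiv:2610.00127
\bibitem{SD} Sommers H-J and Dupont W 1984 \textit{J. Phys. C} \textbf{17} 5785
\bibitem{CR} Crisanti A and Rizzo T 2002 \textit{Phys. Rev. E} \textbf{65}
046137
\bibitem{AC1} Auffinger A and Chen W-K 2015 \textit{Probab. Theory Relat.
Fields} \textbf{161} 817
\bibitem{AC2} Auffinger A and Chen W-K 2015 \textit{Commun. Math. Phys.}
\textbf{335} 1429
\bibitem{JT1} Jagannath A and Tobasco I 2016 \textit{Proc. Am. Math. Soc.}
\textbf{144} 3135 (numbering as in arXiv:1502.04398)
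\bibitem{JT2} Jagannath A and Tobasco I 2017 \textit{Probab. Theory Relat.
Fields} \textbf{167} 615
\bibitem{Chen} Chen W-K 2017 \textit{Ann. Probab.} \textbf{45} 3929
\bibitem{Book} Talagrand M 2011 \textit{Mean Field Models for Spin Glasses}
vol~I (Heidelberg: Springer)
\bibitem{L1} Lopatto P 2026 Replica symmetry up to the de Almeida-Thouless line
in the Sherrington-Kirkpatrick model, arXiv:2604.11921
\bibitem{Toninelli} Toninelli F L 2002 \textit{Europhys. Lett.} \textbf{60} 764
\end{thebibliography}

\end{document}
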